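\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mR}{\mathbb R}
\newcommand{\mH}{\mathcal H}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\mK}{\mathcal K}
\newcommand{\JS}{\mathrm{JS}}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Embedding inequalities for variational Wasserstein gradient flow\\ without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Wasserstein gradient flow replaces an $f$-divergence by its dual form restricted to a class of test functions. Fan et al.\ (2022) justified this surrogate by comparing it, from both sides, with the square of an $L^2$-normalized integral probability metric. Their result needs $f$ to be strongly convex and smooth, which excludes the Kullback-Leibler and Jensen-Shannon divergences. We remove both assumptions. For these two divergences and for every generalized entropy, we determine the surrogate up to a constant factor by an explicit formula in moments of rectified test functions. The constants do not depend on the class or on the distributions, and for the Kullback-Leibler divergence they are $1/6$ and $1$. We then give necessary and sufficient conditions for the original quadratic inequality to hold near the target. On compactly supported targets it holds for every $f$ with $f''(1)>0$, with the sharp constant $f''(1)/2$, for networks with analytic activation and bounded hidden weights. For ReLU networks it fails, and no other integral probability metric restores it.
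\end{abstract}

\section{Introduction}

Many sampling and generative methods minimize a divergence to a target distribution by following its Wasserstein gradient flow, discretized by the scheme of \citet{JKO}. The divergence depends on densities, while the algorithm usually has only samples. \citet{Fan} resolved this by writing an $f$-divergence in its dual form \citep{NWJ} and maximizing over a class $\mH$ of neural networks. The quantity being minimized is then an approximate divergence $D_f^\mH$, and one needs to know what it measures.

Their main theoretical result answers this with an embedding inequality: $D_f^\mH$ is comparable to the square of an integral probability metric (IPM) $d_\mH$, provided that $f$ is strongly convex and smooth. As they point out, this hypothesis is too strong for the Kullback-Leibler (KL) divergence. It also fails for the other objectives in their paper, the Jensen-Shannon divergence and the generalized entropy of order $m\ne2$.

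This paper proves embedding inequalities for all of these objectives. Two changes to $d_\mH$ suffice. The test function is rectified on the side of the target, which accounts for the positivity of densities. The $L^2$ norm is replaced by a scale of $L^p$ norms, which accounts for the growth of $f$. We also determine when such changes can be avoided.

There are three contributions.\\
i) We prove two-sided inequalities for all three objectives, for all pairs of distributions, under the same closure assumption on $\mH$ as in \citet{Fan} (Theorem~\ref{thm:main}).\\
ii) For $f$ of subquadratic or superquadratic growth, we characterize the classes for which $D_f^\mH$ is comparable to $d_\mH^2$ near the target. For bounded test functions, no other IPM works when $d_\mH$ does not (Theorem~\ref{thm:iff}).\\
iii) We show that analytic networks meet the criterion and ReLU networks do not (Theorem~\ref{thm:net}). For analytic networks we also obtain an embedding inequality for empirical distributions (Corollary~\ref{cor:emp}).

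{\bf Related works:} The closest work besides \citet{Fan} is \citet{AH}. Extending \citet{BG}, they express the best \emph{lower} bound on an exact $f$-divergence in terms of an IPM through a generalized cumulant generating function, and they characterize when a nontrivial lower bound exists. The necessity of our tail condition (T) is the counterpart of that result for $D_f^\mH$, and we adapt their duality argument. Moment matching for restricted divergences goes back to \citet{LBC}. \citet{LC} and \citet{Birrell} bound restricted divergences from above by the unnormalized IPM of the class, which takes only the values $0$ and $\infty$ when the class is closed under scaling. \citet{CBK} unify the algorithms built on the variational scheme. We know of no earlier two-sided comparison for the three objectives above under the closure assumption alone.

Several ingredients come from elsewhere. IPMs normalized in $L^2$ appear in \citet{MS}. Positive parts in dual formulas, and expansions of divergence balls in terms of the variance, are familiar in robust optimization \citep{DN,DGN}. Our lower bound for KL uses the moment series behind Bernstein's inequality. \citet{Lat} and \citet{LW} give related comparisons of moments with exponential moments and Cram\'er transforms. Condition (S) is the small-ball condition of \citet{Men}. The use of Noetherianity to compare norms on analytic families follows \citet{RY}, and related statements occur in singular learning theory \citep{Wat}. \citet{HSX} show that a Bernstein-type inequality fails for ReLU networks.

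\section{Background}

\subsection{Objective functionals}
Let $P,Q$ be probability measures on $\mR^n$. We write $Ph=\int h\,dP$, $\|h\|_p=\|h\|_{L^p(Q)}$ and $p'=p/(p-1)$, with $1'=\infty$. For ratios we use $0/0=0$, and $t/0=\infty$, $t/\infty=0$ for $t>0$.

Throughout, $f$ is convex and lower semi-continuous on $[0,\infty)$, finite on $(0,\infty)$, and equal to $+\infty$ on $(-\infty,0)$. We assume that $f(1)=0$, that $f$ is differentiable at $1$, and that
\[
\phi(u):=f(1+u)-f'(1)u=\tfrac{\kappa}{2}u^2+o(u^2)\quad(u\to0),\qquad \kappa>0 .
\]
Thus $\kappa=f''(1)$ for smooth $f$. The objectives of \citet{Fan} are the following.

\textbf{Example I:} the KL divergence, $f_1(x)=x\log x$.

\textbf{Example II:} the generalized entropy, $f_m(x)=(x^m-x)/(m-1)$ with $m>1$.

\textbf{Example III:} the Jensen-Shannon divergence, $f_\JS(x)=x\log x-(x+1)\log\frac{x+1}{2}$.

\subsection{Approximate $f$-divergence and the known inequality}
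Let $\mH\subset L^1(P)\cap L^1(Q)$ be a nonempty class of functions such that
\begin{equation}\label{eq:affine}
c+\lambda h\in\mH\qquad\text{for all } h\in\mH,\ c,\lambda\in\mR .
\end{equation}
This is a standing assumption. It holds for any network whose last layer is affine and unconstrained. Define
\[
D_f^\mH(P\|Q)=\sup_{h\in\mH}\{Ph-Qf^*(h)\},\qquad
d_\mH(P,Q)=\sup_{h\in\mH}\frac{(Ph-Qh)_+}{\|h\|_2}.
\]
Let $\psi(y)=\sup_{u\ge-1}\{uy-\phi(u)\}\ge0$. Shifting $h$ by $f'(1)$ gives
\begin{equation}\label{eq:dual}
D_f^\mH(P\|Q)=\sup_{h\in\mH}\{Ph-Qh-Q\psi(h)\}.
\end{equation}

\begin{proposition}[{\citealp[Proposition 4.1(3)]{Fan}}]\label{prop:fan}
If $f$ is $\alpha$-strongly convex and $L$-smooth, then
$\frac\alpha2 d_\mH(P,Q)^2\le D_f^\mH(P\|Q)\le\frac L2d_\mH(P,Q)^2$.
\end{proposition}

The proof of the upper bound uses smoothness of $f$ on the whole real line, so there $f$ is understood to be finite at negative arguments as well. Remark~\ref{rem:half} shows that this matters.

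\section{Theoretical results}
We state and discuss the results here. The proofs are in Appendix~\ref{app}.

\subsection{Embedding inequalities without strong convexity}
For $h\in\mH$ and a level $s\in[-\infty,\infty)$, define
\begin{equation}\label{eq:rect}
g=\max(h,s),\qquad \Delta=(Ph-Qg)_+,\qquad \delta_p=\frac{\Delta}{\|g\|_p}.
\end{equation}
The supremum of $\delta_2$ over $h$, with $s=-\infty$, is $d_\mH(P,Q)$.

\begin{theorem}\label{thm:main}
The following hold for all $P$, $Q$ and $\mH$.\\
1. (KL and generalized entropy, $1\le m\le2$) With $p$ ranging over finite reals,
\[
\tfrac16E_m\le D_{f_m}^\mH(P\|Q)\le E_m,\qquad
E_m:=\sup_{h,s}\ \inf_{2\le p\le m'}(p-1)\,\delta_p^{\,p/(p-1)} .
\]
The upper constant is optimal for each $m$, and $D_{f_2}^\mH(P\|Q)=E_2=\sup_{h,s}\delta_2^2$.\\
2. (generalized entropy, $m>2$) For constants $c_m,C_m>0$ depending only on $m$,
\[
c_mE_m\le D_{f_m}^\mH(P\|Q)\le C_mE_m,\qquad
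E_m:=\sup_{h,s}\sup_{t\in\mR}\min\Big\{\frac{\Delta^2}{\|\min(g,t)\|_2^2},\frac{\Delta^m}{\|(g-t)_+\|_{m'}^m}\Big\}.
\]
3. (Jensen-Shannon)
\[
\tfrac1{10}E_\JS\le D_{f_\JS}^\mH(P\|Q)\le E_\JS,\qquad E_\JS:=\sup_{h,s}\min\{\delta_2^2,\delta_\infty\}.
\]
4. (other divergences) Suppose that $f(0)<\infty$ and that $\phi(u)$ has the order of $u\log u$, of $u^m$ with $m>1$, or of $u$, as $u\to\infty$. Then $D_f^\mH(P\|Q)$ is comparable to $E_1$, $E_m$ or $E_\JS$ respectively, with constants depending only on $f$.
\end{theorem}

The same quantity appears on both sides of each inequality, so the theorem identifies the approximate divergence up to a constant factor at every scale. No tail, support or absolute continuity condition is imposed. In part (1), the exponent $p=2$ gives the quadratic term of Proposition~\ref{prop:fan}. The larger exponents discount test functions whose variance comes from rare events.

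\begin{remark}\label{rem:half}
If $f$ is $\alpha$-strongly convex and $L$-smooth on $[0,\infty)$, then part (1) and Lemma~\ref{lem:basic}(1) give $\frac\alpha2E_2\le D_f^\mH\le\frac L2E_2$. Here $E_2\ge d_\mH^2$, and rectification cannot be dropped. Let $\mH$ be the affine functions on $\mR$, let $Q$ be uniform on $[-1,1]$, and let $P$ be uniform on $[1-\epsilon,1]$. Then $d_\mH\le\sqrt3$. The choice $h(x)=x-1+\epsilon$, $s=0$ gives $E_2\ge6(\epsilon/2-\epsilon^2/4)^2/\epsilon^3$, which tends to infinity as $\epsilon\to0$.
\end{remark}

Call $\mH$ \emph{closed under rectification} if $\max(h,s)\in\mH$ for all $h\in\mH$ and $s\in\mR$. Any network gains this property when it is followed by a trainable clipping unit and an affine output. Such classes admit a comparison with a single IPM,
\[
d_\star(P,Q)=\sup_{h\in\mH}\frac{(Ph-Qh)_+}{\|h\|_\star},\qquad
\|h\|_\star=\begin{cases}\sup_{2\le p\le m'}(p-1)^{1/p-1}\|h\|_p& f=f_m,\ 1\le m\le2,\\ \|h\|_{m'}& f=f_m,\ m>2,\\ \|h\|_\infty& f=f_\JS.\end{cases}
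\]
For KL this is a sub-exponential norm, and for $m=2$ we have $d_\star=d_\mH$.

\begin{corollary}\label{cor:ipm}
If $\mH$ is closed under rectification, one may fix $s=-\infty$ in parts (1) and (3) of Theorem~\ref{thm:main}. Moreover, for Examples I--III and all $P,Q$,
\[
c\min\{d_\star^m,d_\star^2\}\le D_f^\mH(P\|Q)\le C\max\{d_\star^m,d_\star^2\},
\]
where $m=1$ for $f_\JS$ and $c,C>0$ depend only on $f$. For $f_m$ with $1\le m\le2$ one can take $c=1/6$ and $C=1$.
\end{corollary}

In particular, $D_f^\mH(P_k\|Q_k)\to0$ if and only if $d_\star(P_k,Q_k)\to0$. \citet{Fan} drew this conclusion, with $d_\mH$, for strongly convex and smooth $f$.

\subsection{When the quadratic inequality holds}
Now fix $Q$ and $\mH\subset L^2(Q)$, and let $P$ vary over the distributions that integrate $\mH$. Let
\[
\mZ=\{Z\in\mH:\ QZ=0,\ QZ^2=1\}.
\]
Call $f$ \emph{subquadratic} if $\phi(\tau u)\le A\tau^q\phi(u)$ for all $\tau,u\ge1$, for some $q\in(1,2)$ and $A\ge1$. Call it \emph{superquadratic} if $\phi(u)/u^2\to\infty$ as $u\to\infty$. The first group contains KL, reverse KL, Jensen-Shannon and $f_m$ with $m<2$. The second contains $f_m$ with $m>2$. The relevant conditions are
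\[
\text{(T)}\quad \sup_{Z\in\mZ}Q\psi(\lambda_0Z)<\infty\ \text{ for some }\lambda_0>0,
\qquad\qquad
\text{(S)}\quad \inf_{Z\in\mZ}Q|Z|>0 .
\]
Condition (T) says that $\mZ$ is uniformly sub-exponential for KL, bounded in $L^{m'}(Q)$ for $1<m<2$, and bounded in $L^\infty(Q)$ for Jensen-Shannon and reverse KL.

Call a functional $d(P)\in[0,\infty]$ \emph{homogeneous} if $d(Q+\sigma(P-Q))=\sigma d(P)$ for $0<\sigma\le1$. Every IPM between $P$ and $Q$ is homogeneous, whatever its test functions and normalization.

\begin{theorem}\label{thm:iff}
Let $f$ be subquadratic or superquadratic. The following are equivalent.\\
(a) For every sequence $(P_k)$, $D_f^\mH(P_k\|Q)\to0$ if and only if $d_\mH(P_k,Q)\to0$.\\
(b) There are $c,C,t_0>0$ such that $c\,d_\mH^2\le D_f^\mH\le C\,d_\mH^2$ for all $P$ with $\min\{D_f^\mH,d_\mH\}\le t_0$.\\
(c) Condition (T) holds, if $f$ is subquadratic; condition (S) holds, if $f$ is superquadratic.\\
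For subquadratic $f$, these statements imply
\begin{equation}\label{eq:sharp}
D_f^\mH(P\|Q)=\Big(\frac\kappa2+o(1)\Big)d_\mH(P,Q)^2\quad\text{uniformly in $P$ as }\min\{D_f^\mH,d_\mH\}\to0 .
\end{equation}
Suppose also that each $Z\in\mZ$ has $Q\psi(\lambda Z)<\infty$ for some $\lambda=\lambda(Z)>0$, as is the case for bounded $Z$. Then (a)--(c) are equivalent to the following.\\
(d) Statement (b) holds with some homogeneous functional in place of $d_\mH$.
\end{theorem}

So for KL, the qualitative statement (a) already forces the two-sided inequality with its sharp constant. Statement (d) explains the shape of Theorem~\ref{thm:main}: the square of an IPM cannot describe $D_f^\mH$ for all classes. The remaining case of quadratic growth, with $f(0)<\infty$, is described by $E_2$ in Theorem~\ref{thm:main}(4).

\subsection{Neural network classes}

\begin{theorem}\label{thm:net}
1. (analytic networks) Let $Q$ have compact support $X$. Let $F_1,\dots,F_W$ be real analytic functions on $\mR^n\times\mR^k$, let $\Theta\subset\mR^k$ be compact, and let
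\[
\mH=\Big\{c+\sum_{j=1}^Wa_jF_j(\cdot,\theta):\ c,a_1,\dots,a_W\in\mR,\ \theta\in\Theta\Big\}.
\]
Then $\sup_{Z\in\mZ}\|Z\|_\infty<\infty$, and \eqref{eq:sharp} holds for every $f$, with no growth assumption.\\
2. (ReLU networks) Suppose that $\mH\subset L^2(Q)$ contains $x\mapsto(w^\top x-b)_+$ for a fixed $w$ and all $b\in\mR$, and that $w^\top x$ has no atoms under $Q$. Then (a) and (b) fail for every subquadratic or superquadratic $f$. If each function in $\mH$ is bounded on the support of $Q$, then (d) fails too.
\end{theorem}

Part (1) covers networks of any fixed depth and width with tanh, sigmoid, softplus or GELU activation, with bounded hidden weights and biases and a free last layer. It includes the parameters at which neurons coincide or cancel, and $Q$ may be singular. When $Q$ has compact support, the proof of part (2) uses only a bounded range of $b$. \citet[Remark 4.2]{Fan} suggest that bounded samples are enough to extend their inequality to KL. Near the target this is true for analytic activations and false for ReLU, where Theorem~\ref{thm:main} gives the correct replacement.

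\subsection{Empirical distributions}
The generalization bound of \citet[Proposition 4.4]{Fan} uses the Rademacher complexity of $\mH$, which is infinite under \eqref{eq:affine}. For analytic networks the embedding inequality nevertheless survives sampling. Let $P^{(N)}$ and $Q^{(N)}$ be the empirical measures of $N$ i.i.d.\ samples from $P$ and from $Q$.

\begin{corollary}\label{cor:emp}
In the setting of Theorem~\ref{thm:net}(1), for every $\eta>0$ there are $t_0,C>0$ with the following property. If $P$ is supported in $X$, $d_\mH(P,Q)\le t_0$, $\xi\ge1$ and $N\ge C\xi$, then with probability at least $1-2e^{-\xi}$,
\[
\Big|\sqrt{\tfrac2\kappa D_f^\mH(P^{(N)}\|Q^{(N)})}-d_\mH(P,Q)\Big|\le\eta\,d_\mH(P,Q)+C\sqrt{\xi/N}.
\]
\end{corollary}

At $P=Q$, the empirical objective is therefore $O(1/N)$ in probability, although the last layer is unconstrained.

\section{Conclusion}
The approximate divergence of variational Wasserstein gradient flow satisfies two-sided embedding inequalities for all three of its standard objectives. The original quadratic form holds near the target exactly under a tail or small-ball condition, which separates analytic networks from ReLU networks. Some limits remain. Theorem~\ref{thm:main} assumes $f(0)<\infty$ and one of the listed growth rates. The constants in Theorem~\ref{thm:net}(1) and Corollary~\ref{cor:emp} depend on $Q$ and on the network, and our proof does not make them explicit. Finally, the results concern the objective $D_f^\mH$ itself. They do not address nonlinear changes of variable at the output of the network, or convergence of the min-max iterations.

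\begin{thebibliography}{99}\small
\bibitem[Agrawal and Horel(2021)]{AH} R.~Agrawal and T.~Horel. Optimal bounds between $f$-divergences and integral probability metrics. \emph{JMLR}, 22, 2021.
\bibitem[Birrell et~al.(2022)]{Birrell} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. \emph{JMLR}, 23, 2022.
\bibitem[Bobkov and G\"otze(1999)]{BG} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
\bibitem[Caucheteux et~al.(2026)]{CBK} P.~Caucheteux, C.~Bonet, and A.~Korba. A unifying view of variational generative Wasserstein flows. \emph{ICML}, 2026. arXiv:2605.31369.
\bibitem[Duchi et~al.(2021)]{DGN} J.~C. Duchi, P.~W. Glynn, and H.~Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.}, 46, 2021.
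\bibitem[Duchi and Namkoong(2021)]{DN} J.~C. Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Fan et~al.(2022)]{Fan} J.~Fan, Q.~Zhang, A.~Taghvaei, and Y.~Chen. Variational Wasserstein gradient flow. \emph{ICML}, 2022. arXiv:2112.02424.
\bibitem[Hong et~al.(2021)]{HSX} Q.~Hong, J.~W. Siegel, and J.~Xu. A priori analysis of stable neural network solutions to numerical PDEs. arXiv:2104.02903, 2021.
\bibitem[Jordan et~al.(1998)]{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29, 1998.
\bibitem[Lata{\l}a(1997)]{Lat} R.~Lata{\l}a. Estimation of moments of sums of independent real random variables. \emph{Ann. Probab.}, 25, 1997.
\bibitem[Lata{\l}a and Wojtaszczyk(2008)]{LW} R.~Lata{\l}a and J.~O. Wojtaszczyk. On the infimum convolution inequality. \emph{Studia Math.}, 189, 2008.
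\bibitem[Liu et~al.(2017)]{LBC} S.~Liu, O.~Bousquet, and K.~Chaudhuri. Approximation and convergence properties of generative adversarial learning. \emph{NeurIPS}, 2017.
\bibitem[Liu and Chaudhuri(2018)]{LC} S.~Liu and K.~Chaudhuri. The inductive bias of restricted $f$-GANs. arXiv:1809.04542, 2018.
\bibitem[Mendelson(2015)]{Men} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62, 2015.
\bibitem[Mroueh and Sercu(2017)]{MS} Y.~Mroueh and T.~Sercu. Fisher GAN. \emph{NeurIPS}, 2017.
\bibitem[Nguyen et~al.(2010)]{NWJ} X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inf. Theory}, 56, 2010.
\bibitem[Roytwarf and Yomdin(1997)]{RY} N.~Roytwarf and Y.~Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier}, 47, 1997.
\bibitem[Ruiz(1993)]{Ruiz} J.~M. Ruiz. \emph{The Basic Theory of Power Series}. Vieweg, 1993.
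\bibitem[Watanabe(2009)]{Wat} S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
Sections~\ref{a:main} and~\ref{a:ipm} treat the unconditional inequalities. Section~\ref{a:iff} proves the characterization, and Sections~\ref{a:net} and~\ref{a:emp} treat networks. We write $D$ for $D_f^\mH(P\|Q)$ when no confusion can arise, and $\phi_m,\psi_m$ for the functions attached to $f_m$.

\subsection{Proof of Theorem \ref{thm:main}}\label{a:main}

\begin{lemma}\label{lem:basic}
1. If $a\tilde\phi\le\phi$ for some $a>0$, where $\tilde\phi$ is attached to $\tilde f$, then $aD_{\tilde f}^\mH\le D_f^\mH$.\\
2. If $(h,s)$ has $\Delta>0$, then $D\ge\lambda\Delta-Q\psi(\lambda g)$ for all $\lambda\ge0$.\\
3. Let $\Phi:\mR\to[0,\infty)$ be convex with $\Phi(0)=0$ and $\phi\le\Phi$ on $[-1,\infty)$. Fix $s\in\partial\Phi(-1)$. Then
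\[
D\le\sup_{h\in\mH}\{\Delta-Q\Phi^*(g)\}.
\]
If also $\Phi(u)\le L|u|^{p'}$ on $\mR$, with $1<p<\infty$, then $\Delta-Q\Phi^*(g)\le L\delta_p^{p'}$ for each $h$.
\end{lemma}

\begin{proof}
1. We have $\psi(y)\le a\tilde\psi(y/a)$. Replace $h$ by $ah$ in \eqref{eq:dual}.

2. The function $y+\psi(y)=\sup_{u\ge-1}\{(1+u)y-\phi(u)\}$ is nondecreasing, and $\lambda h\le\lambda g$. Use the test function $\lambda h$ in \eqref{eq:dual}.

3. We claim that
\[
y+\psi(y)\ge\sup_{u\ge-1}\{(1+u)y-\Phi(u)\}=\max(y,s)+\Phi^*(\max(y,s)).
\]
If $y\ge s$, the expression in braces is nondecreasing on $u\le-1$, so the constraint on $u$ can be removed. If $y\le s$, the supremum is attained at $u=-1$ and has the same value as for $y=s$. This proves the claim, and \eqref{eq:dual} gives the first assertion.

For the second, write the conjugate of $L|u|^{p'}$ as $c|y|^p$. Then $\Phi^*(y)\ge c|y|^p$. If $0<\|g\|_p<\infty$, the Fenchel-Young inequality gives
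\[
\Delta-Q\Phi^*(g)\le\delta_p\|g\|_p-c\|g\|_p^p\le L\delta_p^{p'}.
\]
The cases $\|g\|_p\in\{0,\infty\}$ are immediate.
\end{proof}

Direct computation gives $\psi_1(y)=e^y-1-y$, and for $m>1$,
\[
\phi_m(u)=\frac{(1+u)^m-1-mu}{m-1},\qquad \psi_m(y)=\Big(1+\frac y{m'}\Big)_+^{m'}-1-y .
\]
Since $f_m'(1)=1$ and $(x^t-1)/t$ is nondecreasing in $t$, the function $\phi_m$ is nondecreasing in $m\ge1$. Also $\phi_2(u)=u^2$.

\paragraph{Part 1, upper bound.}
For $1<q\le2$ we have $\phi_q(u)\le|u|^q/(q-1)$ on $[-1,\infty)$. For $u\ge0$, integrate $(1+u)^{q-1}-1\le u^{q-1}$. For $u\le0$, use $\phi_q(u)\le u^2\le|u|^q$. Taking $q=p'\ge m$, we get on $[-1,\infty)$
\[
\phi_m(u)\le\Phi(u):=\inf_{2\le p\le m'}(p-1)|u|^{p'}=
\begin{cases}u^2&|u|\le e,\\ e|u|\log|u|& e\le|u|\le e^{1/(m-1)},\\ |u|^m/(m-1)&|u|\ge e^{1/(m-1)}.\end{cases}
\]
Here the optimal $p-1$ is $\log|u|$ clipped to $[1,m'-1]$, and the third case is absent for $m=1$. The pieces are convex and their derivatives agree at the junctions, so $\Phi$ is convex. Lemma~\ref{lem:basic}(3) applies with $s=-2$ and with every admissible $p$ at once. It gives $D\le E_m$.

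\paragraph{Part 1, lower bound.}
Since $m'\ge2$, the function $\psi_m''$ is nondecreasing, and so $\psi_m(y)\le\psi_m(|y|)$. We claim that
\begin{equation}\label{eq:series}
\psi_m(y)\le\sum_{2\le j\le m'}\frac{|y|^j}{j!}+\Big(\frac{|y|}{m'}\Big)^{m'},
\end{equation}
with the last term omitted for $m=1$. For $m=1$ this is the exponential series. For $m>1$, let $J=\lfloor m'\rfloor$. On $z>0$, the $J$-th derivative of $(1+z)^{m'}-z^{m'}$ is at most $J!\binom{m'}J$. Taylor's formula therefore gives $(1+z)^{m'}\le\sum_{j\le J}\binom{m'}jz^j+z^{m'}$. Put $z=|y|/m'$ and use $\binom{m'}j\le(m')^j/j!$ to obtain \eqref{eq:series}.

Now fix $(h,s)$ and a number $r$ with $0<r<\inf_p(p-1)\delta_p^{p'}$. Put $\lambda=r/(4\Delta)$. For every admissible $p$,
\[
\|\lambda g\|_p^p\le r\,4^{-p}(p-1)^{p-1}.
\]
Lemma~\ref{lem:basic}(2) and \eqref{eq:series} yield
\[
\frac Dr\ge\frac14-\sum_{j\ge2}\frac{(j-1)^{j-1}}{4^jj!}-\frac{(1-1/m')^{m'-1}}{4^{m'}m'} .
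\]
The first two terms of the series are $1/32$ and $1/96$, and the ratio of consecutive terms is at most $e/4$. Hence the series is less than $1/32+1/30$. The last term is at most $1/64$. Since $1/32+1/30+1/64<1/12$, we get $D\ge r/6$.

For $m=2$ we have $\psi_2(y)\le y^2/4$. Optimizing $\lambda$ in Lemma~\ref{lem:basic}(2) gives $D\ge\delta_2^2$, so $D=E_2$.

For optimality of the upper constant, let $\mH=\{c+\lambda1_B\}$ with $Q(B)=\epsilon$ and $P(B)=0$. The supremum in \eqref{eq:dual} splits over $B$ and its complement, so
\[
D_{f_m}^\mH=\epsilon\,\phi_m(-1)+(1-\epsilon)\,\phi_m\Big(\frac\epsilon{1-\epsilon}\Big)=\epsilon+O(\epsilon^2).
\]
On the other hand, $E_m\le E_2=D_{f_2}^\mH=\epsilon+O(\epsilon^2)$.

\paragraph{Part 2.}
For $m>2$ we have, on $[-1,\infty)$,
\begin{equation}\label{eq:super}
\phi_m(u)\ge u^2,\qquad\phi_m(u)\ge|u|^m/(m-1).
\end{equation}
The first bound is monotonicity in $m$. The second follows from the first for $u\le0$, and from $(1+u)^{m-1}-1\ge u^{m-1}$ for $u\ge0$. Averaging the two bounds and taking conjugates gives $\psi_m(y_1+y_2)\le y_1^2/2+b_m|y_2|^{m'}$ for a constant $b_m$.

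Write $g=g_1+g_2$ with $g_1=\min(g,t)$ and $g_2=(g-t)_+$. Let $r>0$ be less than the minimum in the definition of $E_m$. Then $\|g_1\|_2^2\le\Delta^2/r$ and $\|g_2\|_{m'}^{m'}\le\Delta^{m'}r^{1-m'}$. Lemma~\ref{lem:basic}(2) with $\lambda=xr/\Delta$ gives
\[
D\ge r\,(x-x^2/2-b_mx^{m'}).
\]
As $m'>1$, a small fixed $x>0$ proves the lower bound.

For the upper bound, take $s=-m'$ and $t=1$. The function $y+\psi_m(y)$ is constant on $y\le s$, so the objective in \eqref{eq:dual} is at most $\Delta-Q\psi_m(g)$. The function $\psi_m$ is continuous, positive away from $0$, of order $y^2$ at $0$, and of order $y^{m'}$ at $+\infty$. Hence, for some $a_m>0$,
\[
\psi_m(y)\ge a_m\max\{\min(y,1)^2,\ (y-1)_+^{m'}\}\qquad(y\ge s).
\]
The objective is thus at most both $\Delta-a_m\|g_1\|_2^2$ and $\Delta-a_m\|g_2\|_{m'}^{m'}$. By the Fenchel-Young inequality, these are at most $C_m\Delta^2/\|g_1\|_2^2$ and $C_m\Delta^m/\|g_2\|_{m'}^m$ respectively.

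\paragraph{Part 3.}
Let $\Phi(u)=u^2$ for $|u|\le1/2$ and $\Phi(u)=|u|-1/4$ otherwise. Since $f_\JS''\le f_1''$, we have $\phi\le\phi_1\le u^2$. Also $\phi(-1)=\log2<3/4$ and $\phi'\le\log2<1$. These facts and the convexity of $\phi$ give $\phi\le\Phi$ on $[-1,\infty)$.

Apply Lemma~\ref{lem:basic}(3). Since $\Phi\le u^2$, we have $\Delta-Q\Phi^*(g)\le\delta_2^2$. Since $\Phi^*=\infty$ outside $[-1,1]$, either $\Delta-Q\Phi^*(g)=-\infty$, or $\|g\|_\infty\le1$ and $\Delta\le\delta_\infty$. Hence $D\le E_\JS$.

For $y<\log2$ we have $\psi(y)=-\log(2-e^y)-y$. Thus $\psi''(y)=2e^y/(2-e^y)^2\le5$ and $\psi(y)\le5y^2/2$ for $y\le1/5$. Let $0<r<\min\{\delta_2^2,\delta_\infty\}$ and $\lambda=r/(5\Delta)$. Then $\|\lambda g\|_\infty\le1/5$ and $\|\lambda g\|_2^2\le r/25$. Lemma~\ref{lem:basic}(2) gives $D\ge r/5-r/10=r/10$.

\paragraph{Part 4.}
The ratio of $\phi$ to the corresponding function of the model divergence is continuous and positive on $[-1,\infty)\setminus\{0\}$. It has a positive finite limit at $0$, and it is bounded above and away from zero at infinity. Apply Lemma~\ref{lem:basic}(1) in both directions. \qed

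\subsection{Proof of Corollary \ref{cor:ipm}}\label{a:ipm}
Since $Ph\le Pg$ and $g\in\mH$, replacing $(h,s)$ by $(g,-\infty)$ does not decrease any $\delta_p$. This proves the first assertion.

Let $1\le m\le2$ and $s=-\infty$, and put $x_p=(p-1)^{1/p'}\delta_p$. Then $\inf_px_p=\Delta/\|h\|_\star$ and $(p-1)\delta_p^{p'}=x_p^{p'}$. As $m\le p'\le2$, the last number lies between $\min\{x_p^m,x_p^2\}$ and $\max\{x_p^m,x_p^2\}$. Both bounds are continuous and increasing in $x_p$, so we may take the infimum over $p$ and then the supremum over $h$.

For $f_\JS$, use $\min\{\delta_\infty^2,\delta_\infty\}\le\min\{\delta_2^2,\delta_\infty\}\le\delta_\infty$.

For $m>2$, the second bound in \eqref{eq:super} and Lemma~\ref{lem:basic}(2), optimized over $\lambda$, give $D\ge d_\star^m/(m-1)$. For the upper bound we may assume $d_\star<\infty$. The functions $g_1,g_2$ of Part 2 belong to $\mH$, and $m'<2$, so $\Delta\le d_\star(\|g_1\|_2+\|g_2\|_{m'})$. One of the ratios $\Delta/\|g_1\|_2$ and $\Delta/\|g_2\|_{m'}$ is therefore at most $2d_\star$. Hence $E_m\le\max\{(2d_\star)^2,(2d_\star)^m\}$. \qed

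\subsection{Proof of Theorem \ref{thm:iff}}\label{a:iff}
If some $h\in\mH$ is constant $Q$-a.s.\ and $Ph\ne Qh$, then $D=d_\mH=\infty$, and such $P$ play no role. For all other $P$,
\begin{equation}\label{eq:onedim}
d_\mH=\sup_{Z\in\mZ}|PZ|,\qquad D=\sup_{Z\in\mZ}I_Z(PZ),\qquad I_Z(t):=\sup_{c,\lambda\in\mR}\{\lambda t-Q\psi(c+\lambda Z)\}.
\end{equation}
If $\mZ$ is empty, both quantities vanish and there is nothing to prove. Note that $\mZ=-\mZ$, and that $I_Z$ is convex and nonnegative with $I_Z(0)=0$. For bounded $w\ge-1$ with $Qw=0$, the inequality $wh\le\phi(w)+\psi(h)$ gives
\begin{equation}\label{eq:weak}
I_Z(Q(wZ))\le Q\phi(w),\qquad D_f^\mH((1+w)Q\,\|\,Q)\le Q\phi(w).
\end{equation}
Fix $c_0,C_0>0$ such that $\phi(u)\ge c_0u^2$ on $[-1,1]$ and $\phi(u)\le C_0u^2$ on $[-1/2,1/2]$.

\begin{lemma}\label{lem:sharp}
Suppose either that $f$ is subquadratic and (T) holds, or that $f$ is arbitrary and $\|Z\|_\infty\le K$ on $\mZ$. Then $I_Z(t)=(\kappa/2+o(1))t^2$ as $t\to0$, uniformly over $\mZ$, and \eqref{eq:sharp} holds. In the second case the $o(1)$ term is controlled by $f$ and $K$ alone. In the first case (S) holds.
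\end{lemma}

\begin{proof}
Let $\omega(R)=\sup_{Z\in\mZ}Q(Z^21_{|Z|>R})$. In the second case $\omega(K)=0$. In the first case $\phi(u)\le A\phi(1)u^q$ for $u\ge1$, so $\psi(y)\ge cy^{q'}$ for large $y$. By (T) and symmetry, $\mZ$ is bounded in $L^{q'}(Q)$, where $q'>2$. Hence $\omega(R)\to0$, and (S) follows from H\"older's inequality.

\emph{Upper bound.} Let $V$ be $Z$ clipped to $[-R,R]$, where $\omega(R)<1$. Then $Q(VZ)\ge QV^2\ge1-\omega(R)$. The function $w=t(V-QV)/Q(VZ)$ satisfies $Qw=0$, $Q(wZ)=t$, and
\[
Qw^2\le\frac{t^2}{1-\omega(R)},\qquad|w|\le\frac{2R|t|}{1-\omega(R)} .
\]
By \eqref{eq:weak} and the expansion of $\phi$ at $0$,
\[
\limsup_{t\to0}\sup_{Z\in\mZ}\frac{I_Z(t)}{t^2}\le\frac\kappa{2(1-\omega(R))}.
\]
Let $R\to\infty$ in the first case, and take $R=K$ in the second.

\emph{Lower bound.} Let $\psi_0(y)=\sup_{|u|\le1}\{uy-\phi(u)\}$. Then $\psi_0(y)\le y^2/(4c_0)$. Only $|u|\le|y|/c_0$ contributes to the supremum, so $\psi_0(y)=y^2/(2\kappa)+o(y^2)$ at $0$. Splitting at $|Z|=R$ and using $\omega(R)\to0$ gives
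\begin{equation}\label{eq:psi0}
\sup_{Z\in\mZ}Q\psi_0(\lambda Z)\le\frac{\lambda^2}{2\kappa}+o(\lambda^2).
\end{equation}
We show that the same bound holds for $\psi$. Since $\phi(u)\ge u\phi(1)$ for $u\ge1$, we have $\psi(y)=\psi_0(y)$ for $y\le\phi(1)$. This settles the second case.

In the first case, let $0<\lambda\le\lambda_0/A$, and define $\tau\ge1$ by $A\tau^{q-1}\lambda=\lambda_0$. For $u\ge1$ and $z\in\mR$,
\[
\lambda zu-\phi(u)\le\frac{\lambda_0z\,\tau u-\phi(\tau u)}{A\tau^q}\le\frac1A\Big(\frac{A\lambda}{\lambda_0}\Big)^{q'}\psi(\lambda_0z).
\]
Thus $\psi(\lambda z)\le\psi_0(\lambda z)+C\lambda^{q'}\psi(\lambda_0z)$. By (T) and $q'>2$, the extra term has mean $o(\lambda^2)$ uniformly over $\mZ$. So \eqref{eq:psi0} holds for $\psi$, and by symmetry it holds for both signs of $\lambda$. Therefore
\[
I_Z(t)\ge\kappa t^2-Q\psi(\kappa tZ)\ge(\kappa/2-o(1))t^2 .
\]

Finally, $I_Z$ is monotone on each half-line. The uniform lower bound thus shows that small $D$ forces small $d_\mH$. Now \eqref{eq:sharp} follows from \eqref{eq:onedim}.
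\end{proof}

Statement (b) clearly implies (a) and (d). It remains to prove that (c) implies (b), and that each of (a) and (d) implies (c).

\paragraph{(c) implies (b).}
For subquadratic $f$ this is Lemma~\ref{lem:sharp}, which also gives \eqref{eq:sharp}.

For superquadratic $f$, there is $c_1>0$ with $\phi(u)\ge c_1u^2$ for all $u\ge-1$. Hence $\psi(y)\le y^2/(4c_1)$ and $D\ge c_1d_\mH^2$ for every $P$. Let $\gamma=\inf_{\mZ}Q|Z|>0$. For $|t|\le\gamma/4$, the function
\[
w=t\,\frac{\sgn Z-Q\sgn Z}{Q|Z|}
\]
has $Qw=0$, $Q(wZ)=t$, $|w|\le1/2$ and $Qw^2\le t^2/\gamma^2$. By \eqref{eq:weak}, $D\le C_0d_\mH^2/\gamma^2$ whenever $d_\mH\le\gamma/4$. The two bounds give (b).

\paragraph{Necessity for subquadratic $f$.}
We first show that each of (a) and (d) gives an $\epsilon>0$ such that
\begin{equation}\label{eq:qual}
D_f^\mH(P\|Q)\le\epsilon\quad\Longrightarrow\quad d_\mH(P,Q)\le1 .
\end{equation}
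This is immediate from (a). Assume (d), with functional $d$. Let $D_f^\mH(P\|Q)\le t_0$ and $P_\sigma=Q+\sigma(P-Q)$. By convexity, $D_f^\mH(P_\sigma\|Q)\le t_0$, so for each $Z\in\mZ$,
\[
I_Z(\sigma PZ)\le D_f^\mH(P_\sigma\|Q)\le C\sigma^2d(P)^2\le\frac Cc\,\sigma^2D_f^\mH(P\|Q).
\]
By the additional hypothesis, the class of affine functions of this single $Z$ satisfies (T). Lemma~\ref{lem:sharp} applies to that class, and letting $\sigma\to0$ gives $\frac\kappa2(PZ)^2\le\frac CcD_f^\mH(P\|Q)$. The supremum over $Z$ gives \eqref{eq:qual}.

Now assume \eqref{eq:qual}. Choose $\beta\in(0,1)$ with $\phi(-\beta)\le\epsilon/2$. For bounded $v\ge0$, put
\[
\sigma^{-1}=1+\frac{2Q\phi(v)}\epsilon+\frac{Qv}\beta,\qquad w=\sigma(v-Qv).
\]
Then $-\beta\le w\le\sigma v$, so $\phi(w)\le\phi(-\beta)+\sigma\phi(v)$ and $Q\phi(w)\le\epsilon$. By \eqref{eq:weak} and \eqref{eq:qual}, $\sigma Q(vZ)\le1$ for all $Z\in\mZ$. Since $v\le1+\phi(v)/\phi(1)$, there is a constant $B$, independent of $v$ and $Z$, such that
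\[
Q(vZ)\le B\,(1+Q\phi(v)),\qquad\text{that is,}\qquad Q\big(vZ/B-\phi(v)\big)\le1 .
\]
Enumerate the nonnegative rationals starting with $0$, and let $v$ be the pointwise best choice among the first $j$ of them. Monotone convergence as $j\to\infty$ gives $Q\psi(Z_+/B)\le1$. Also $\psi(y)\le|y|$ for $y\le0$. Hence $Q\psi(Z/B)\le1+1/B$ for all $Z\in\mZ$, which is (T).

\paragraph{Necessity for superquadratic $f$.}
Suppose that $Z_k\in\mZ$ and $Q|Z_k|\to0$. Given $\epsilon>0$, choose $U\ge1$ with $\phi(u)\ge u^2/(4\epsilon)$ for $u\ge U$. Then $\psi(y)\le\epsilon y^2+U|y|$. As $\epsilon$ is arbitrary, $Q\psi(\lambda Z_k)\to0$ for every fixed $\lambda$.

After changing signs, we may assume $Q(Z_k)_+^2\ge1/2$. Let $v_k=\min((Z_k)_+,R_k)$, with $R_k$ so large that $Q(v_kZ_k)\ge1/4$. Since $Qv_k\le\|v_k\|_2\le1$, for $0<t\le1$ the measure
\[
P_{k,t}=(1+w_{k,t})\,Q,\qquad w_{k,t}=t(v_k-Qv_k),
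\]
is a probability measure, and $d_\mH(P_{k,t},Q)\le\|w_{k,t}\|_2\le t$. On the other hand, $D_f^\mH(P_{k,t}\|Q)\ge\lambda t/4-Q\psi(\lambda Z_k)$ for every $\lambda>0$. Therefore
\begin{equation}\label{eq:blow}
D_f^\mH(P_{k,t}\|Q)\to\infty\quad\text{as }k\to\infty,\text{ for each fixed }t.
\end{equation}
A diagonal sequence with $t\to0$ violates (a).

Suppose (d) holds. For fixed $k,t$ and small $\sigma$, \eqref{eq:weak} gives $D_f^\mH(P_{k,\sigma t}\|Q)\le C_0\sigma^2t^2\le t_0$. The lower bound in (d) and homogeneity then give $d(P_{k,t})\le t\sqrt{C_0/c}$ for all $k$. For small $t$ this is at most $t_0$, and the upper bound in (d) contradicts \eqref{eq:blow}. \qed

\subsection{Proof of Theorem \ref{thm:net}}\label{a:net}
\paragraph{Part 1.}
Fix an integer $\nu>n/2$. Let $\mK$ be the space of restrictions to $X$ of functions in the Sobolev space $H^\nu(\mR^n)$, with the quotient norm. It is a Hilbert space that embeds continuously in $C(X)$, and multiplication on it is continuous. We prove the stronger statement that, for some $K<\infty$,
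\begin{equation}\label{eq:nik}
\|h\|_\mK\le K\|h\|_1\qquad\text{for all }h\in\mH .
\end{equation}
We use the classical fact that the ring of germs of real analytic functions at a point of Euclidean space is Noetherian \citep{Ruiz}.

Write $h_\vartheta$ for the function with parameter $\vartheta=(c,a,\theta)$. By homogeneity we may restrict $(c,a)$ to the unit sphere, so that $\vartheta$ ranges over a compact set. It is then enough to prove \eqref{eq:nik} for $\vartheta$ near an arbitrary point $\vartheta_0$.

Let $\chi$ be a smooth compactly supported function equal to $1$ near $X$. The map $(x,\vartheta)\mapsto h_\vartheta(x)$ extends holomorphically to a complex neighborhood of $\operatorname{supp}\chi\times\{\vartheta_0\}$. By Cauchy's estimates, the Taylor series of $\vartheta\mapsto\chi h_\vartheta$ at $\vartheta_0$ converges in $H^\nu(\mR^n)$ near $\vartheta_0$. So for every $\ell\in\mK^*$, the function $\vartheta\mapsto\ell(h_\vartheta)$ is real analytic near $\vartheta_0$.

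The ideal generated by the germs of all these functions is generated by finitely many of them, say those of $\ell_1,\dots,\ell_J$. Consequently, every $\ell\in\mK^*$ lies in one of the sets
\[
S_i=\Big\{\ell\in\mK^*:\ |\ell(h_\vartheta)|\le i\sum_{j=1}^J|\ell_j(h_\vartheta)|\ \text{ whenever }|\vartheta-\vartheta_0|<1/i\Big\},\qquad i=1,2,\dots
\]
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball centered at $0$. Taking the supremum over that ball gives a constant $B$ with
\[
\|h_\vartheta\|_\mK\le B\sum_{j=1}^J|\ell_j(h_\vartheta)|\qquad\text{for all $\vartheta$ near }\vartheta_0 .
\]

The functionals $h\mapsto Q(vh)$, with $v$ bounded and measurable, form a dense subspace of $\mK^*$. Indeed, $\mK$ is reflexive, and a continuous function annihilated by all of them vanishes on the support $X$. Approximate each $\ell_j$ to within $1/(2BJ)$ by such a functional, with density $v_j$. Then
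\[
\|h_\vartheta\|_\mK\le\tfrac12\|h_\vartheta\|_\mK+B\sum_{j=1}^J\|v_j\|_\infty\|h_\vartheta\|_1 ,
\]
which proves \eqref{eq:nik}. Since $\|Z\|_1\le1$ on $\mZ$, the set $\mZ$ is bounded in $\mK$, and hence in $L^\infty(Q)$. Lemma~\ref{lem:sharp} gives \eqref{eq:sharp}.

\paragraph{Part 2.}
Let $h(x)=(w^\top x-b)_+$ and $\pi=Q(h>0)$. As $b$ increases to the essential supremum of $w^\top x$, the number $\pi$ stays positive and tends to $0$, because there are no atoms. By the Cauchy-Schwarz inequality, $Qh\le\sqrt\pi\,\|h\|_2$, so the variance of $h$ is at least $(1-\pi)\|h\|_2^2$. Also $Q|h-Qh|\le2Qh$. The standardization $Z$ of $h$ therefore satisfies
\[
Q|Z|\le2\sqrt{\pi/(1-\pi)}\to0 .
\]
So (S) fails. For subquadratic $f$, Lemma~\ref{lem:sharp} shows that (T) fails as well. The result follows from Theorem~\ref{thm:iff}. \qed

\subsection{Proof of Corollary \ref{cor:emp}}\label{a:emp}
We may assume that $\mZ$ is nonempty, since otherwise both terms vanish. The point evaluations at $x\in X$ are bounded in the Hilbert space $\mK^*$, say by $B$. Hence $\mathbb E\|P^{(N)}-P\|_{\mK^*}^2\le B^2/N$, and changing one sample changes the norm by at most $2B/N$. By the bounded differences inequality, $\|P^{(N)}-P\|_{\mK^*}\le3B\sqrt{\xi/N}$ with probability at least $1-e^{-\xi}$. The same holds for $Q$.

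By \eqref{eq:nik}, both $\mZ$ and $\{Z^2:Z\in\mZ\}$ are bounded in $\mK$. So with probability at least $1-2e^{-\xi}$, for all $Z\in\mZ$,
\[
\max\big\{|P^{(N)}Z-PZ|,\ |Q^{(N)}Z|,\ |Q^{(N)}Z^2-1|\big\}\le\varepsilon:=C_1\sqrt{\xi/N},
\]
where $C_1$ depends only on $Q$ and $\mH$. Take $t_0\le1$, and take $C$ so large that $\varepsilon\le1/4$. The standard deviation $\hat\sigma_Z$ of $Z$ under $Q^{(N)}$ then satisfies $1-2\varepsilon\le\hat\sigma_Z^2\le1+\varepsilon$, and so $|1/\hat\sigma_Z-1|\le2\varepsilon$.

Every $h\in\mH$ is either constant on $X$ or an affine function of some $Z\in\mZ$. Therefore
\[
d_\mH(P^{(N)},Q^{(N)})=\sup_{Z\in\mZ}\frac{|P^{(N)}Z-Q^{(N)}Z|}{\hat\sigma_Z},\qquad
\big|d_\mH(P^{(N)},Q^{(N)})-d_\mH(P,Q)\big|\le5\varepsilon .
\]
The functions standardized under $Q^{(N)}$ are bounded by $3\sup_{\mZ}\|Z\|_\infty$. Thus the second case of Lemma~\ref{lem:sharp} applies with reference measure $Q^{(N)}$, and its error term is controlled independently of the sample. For $t_0$ small and $C$ large, it gives
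\[
\Big|\sqrt{\tfrac2\kappa D_f^\mH(P^{(N)}\|Q^{(N)})}-d_\mH(P^{(N)},Q^{(N)})\Big|\le\eta\,d_\mH(P^{(N)},Q^{(N)}).
\]
Combining the last two displays and enlarging $C$ completes the proof. \qed

\end{document}
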